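\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ball}{Ball}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\LARGE\bfseries Regression on a manifold by gradient descent: the critical width of fully connected deep neural networks}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Least squares estimates over fully connected networks of width $n^{d^*/(2(2p+d^*))}$ are known to learn a $p$-smooth regression function on a $d^*$-dimensional Lipschitz-manifold at the optimal rate, up to logarithmic factors. We show that this width is also the threshold for gradient descent. We consider one fully connected network of fixed depth with logistic activation function. It is initialized at random, without using the data, and all its weights are trained by gradient descent without a penalty. For every $p>0$, every $d^*$ and every width exponent above $d^*/(2(2p+d^*))$, a sufficiently deep network attains the rate $n^{-2p/(2p+d^*)}$ up to a logarithmic factor. Below this exponent no algorithm producing polynomially bounded weights attains it. Near the threshold the network has fewer weights than there are observations. The proof shows that the tangent space of a narrow random network approximates functions of any smoothness almost as well as its dimension permits.

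\section{Introduction}

Statistical guarantees for deep neural networks are of two kinds. The first kind concerns small networks, but assumes that the empirical risk can be minimized globally. The second kind concerns gradient descent, but uses networks that are much larger than the statistical problem requires. In this article we obtain a guarantee for gradient descent on networks of essentially the smallest possible size.

We work in the setting of nonparametric regression. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\R^d\times\R$ with $\E Y^2<\infty$. An estimate $m_n$ of $m(x)=\E\{Y|X=x\}$, computed from the $n$ observations, is judged by its $L_2$ error $\int|m_n-m|^2\,d\PROB_X$. Smoothness is measured as follows.

\begin{definition}
Let $p=q+s$ with $q\in\N_0$ and $0<s\le1$. We call $m:\R^d\to\R$ \emph{$(p,C)$-smooth} if all its partial derivatives $\partial^\beta m$ of order $q$ exist and satisfy $|\partial^\beta m(x)-\partial^\beta m(y)|\le C\|x-y\|^s$ for all $x,y\in\R^d$.
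\end{definition}

The minimax rate for such functions is $n^{-2p/(2p+d)}$ (Stone (1982)).

\subsection{Intrinsic dimensionality}

Faster rates are possible when $X$ takes its values in a set of low dimension.

\begin{definition}
A set $\M\subset\R^d$ is a \emph{$d^*$-dimensional Lipschitz-manifold}, where $d^*\in\{1,\dots,d\}$, if it is the union of the images of finitely many maps $\varphi:[0,1]^{d^*}\to\R^d$ that satisfy
\[
C_1\|x-y\|\le\|\varphi(x)-\varphi(y)\|\le C_2\|x-y\|
\]
for some constants $0<C_1\le C_2$.
\end{definition}

This includes the manifolds of Kohler, Langer and Reif (2023). They proved that the least squares estimate over fully connected ReLU networks of logarithmic depth and of width
\begin{equation}\label{crit}
n^{\frac{d^*}{2(2p+d^*)}}
\end{equation}
has rate $n^{-2p/(2p+d^*)}$ up to a logarithmic factor. Their reason for studying fully connected networks was that these are easy to fit by gradient methods. Their theorem, however, concerns the global minimizer. It does not say whether a gradient method finds a good network of this size.

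\subsection{Neural networks and gradient descent}\label{se:nn}

Let $\sigma(u)=1/(1+e^{-u})$. The fully connected network with $L$ hidden layers of width $r$ and weight vector $\bw$ is
\[
f_\bw(x)=\sum_{i=1}^r w^{(L+1)}_i\sigma\bigl(u^{(L)}_i(x)\bigr)+w_0^{(L+1)},
\]
where, for $2\le l\le L$,
\[
u_i^{(1)}(x)=\sum_{j=1}^d w^{(1)}_{i,j}x^{(j)}+w^{(1)}_{i,0},
\qquad
u_i^{(l)}(x)=\sum_{j=1}^r w^{(l)}_{i,j}\sigma\bigl(u_j^{(l-1)}(x)\bigr)+w^{(l)}_{i,0}.
\]

Let $r$ be even, let $G,\alpha\ge1$ be parameters, and put $B=G\log n$. The starting vector $\bw(0)$ is independent of the data. For each hidden neuron we draw, all independently,
\[
\text{a gain }\gamma\text{ uniform on }[0,G],\quad
\text{a bias }b\text{ uniform on }[-B,B],\quad
\text{a standard normal vector }\xi .
\]
The incoming weights of the neuron are $\gamma\xi$ in the first layer and $\gamma\xi/\sqrt r$ in the other layers. The one exception is that neuron $r/2+i$ of layer $L$ starts as a copy of neuron $i$. The first $r/2$ output weights are $\alpha$, the others are $-\alpha$, and the output bias is $0$. Thus $f_{\bw(0)}=0$.

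All weights are then trained, without ties, projections or penalties:
\begin{equation}\label{gd}
\bw(t+1)=\bw(t)-\lambda\,\nabla_\bw\Bigl(\frac1n\sum_{i=1}^n|f_\bw(X_i)-Y_i|^2\Bigr)\Big|_{\bw=\bw(t)} .
\end{equation}
The estimate is $m_n=T_{\log n}f_{\bw(t_n)}$, where $T_{\log n}$ denotes truncation at $\pm\log n$.

\subsection{Main results}

For every $p>0$ and every depth $L\ge2$ we show that $m_n$ has rate $n^{-2p/(2p+d^*)}$, up to a logarithmic factor, once the width exceeds
\[
n^{\frac{d^*+4/(L+1)}{2(2p+d^*)}}
\]
by a logarithmic factor (Theorem~\ref{th1}). The manifold is unknown and the distribution of $X$ on it is arbitrary. The result holds for all larger polynomial widths as well. As $L$ grows the exponent decreases to the one in \eqref{crit}, and no training algorithm with polynomially bounded weights succeeds with a smaller exponent (Theorem~\ref{th2}). So replacing global minimization by gradient descent changes neither the exponent of the rate nor the critical exponent of the width.

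The main difficulty is approximation. The problem has about $n^{d^*/(2p+d^*)}$ degrees of freedom, and near the threshold the network has only about the square root of this number of neurons. The function must therefore be learned by the $r^2$ weights between two hidden layers. The corresponding features are strongly dependent, since they are built from $O(r)$ random neurons. We prove that they nevertheless approximate as well as piecewise polynomials with nearly the same number of parameters (Theorem~\ref{th3}).

\subsection{Related results}

Least squares estimates over fully connected networks were analyzed by Kohler and Langer (2021), and on sets of low dimension by Kohler, Langer and Reif (2023), Jiao et al.\ (2023) and Nagler and Langer (2026). These articles do not treat the optimization.

For gradient descent and $(p,C)$-smooth functions the closest result is that of Kohler (2025). He obtains the rate $n^{-2p/(2p+d)+\epsilon}$ for $p\ge1/2$ with a linear combination of small logistic networks computed in parallel. Their number is a high power of $n$, and fitting only the output weights would give the same rate. Kohler, Krzy\.zak and Molinero R\"omer (2026) treat dependent data. Kohler, Molinero R\"omer and Krzy\.zak (2026) obtain a dimension reduction near a manifold for randomly pruned networks. For a single fully connected network of polynomial width, Zhou et al.\ (2026) prove optimal rates under source and effective dimension conditions of the kind used for kernel methods. Welper (2023) gives approximation bounds for deep networks trained by gradient flow. None of these results gives the minimax rate at widths close to \eqref{crit}.

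Bombari, Amani and Mondelli (2022) show that about $\sqrt n$ neurons suffice for gradient descent to interpolate $n$ random points whose dimension grows with $n$. This is a statement about the training error. Like them, we use the product structure of the derivatives with respect to the weights of the last hidden layer, together with a duplicated last layer and large output weights.

Several other ingredients are known. Linearization around the starting point is due to Jacot, Gabriel and Hongler (2018), and enforcing it by scaling to Chizat, Oyallon and Bach (2019). Poole et al.\ (2016) found, in the limit of infinite width, that random sigmoidal layers with large weights expand small distances. We also use dual functions of the activation as in Murata (1996), random features as in Rahimi and Recht (2007), and residual correction on decreasing scales as in Floater and Iske (1996).

\subsection{Notation}

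We fix $d$, $\M$, $p$, $C$, $L\ge2$ and $\kappa\ge3$, and set
\begin{equation}\label{par}
h=n^{-\frac1{2p+d^*}},\qquad G=h^{-\frac2{L+1}},\qquad h_l=G^{-\frac{l+1}2}\quad(0\le l\le L).
\end{equation}
Thus $h_L=h$ and $h^{2p}=h^{-d^*}/n$. Let $U_\tau$ be the open $\tau$-neighborhood of $\M$, and let $Q$ be a closed cube containing $U_1$. The Euclidean norm is $\|\cdot\|$, the order of a multi-index $\beta$ is $|\beta|$, and $\|f\|_n^2=\frac1n\sum_if(X_i)^2$. We use $\|\cdot\|_n$ for vectors in $\R^n$ too.

In the proofs of the upper bounds $n$ is sufficiently large. The letter $c$ denotes positive constants that do not depend on $n$ and may change from line to line. We write $a\lesssim b$ for $a\le c(\log n)^cb$. A quantity is \emph{negligible} if it is $O(n^{-j})$ for every $j$, uniformly in all variables.

\subsection{Outline of the paper}

Section~\ref{se2} contains the main result and derives it from an approximation theorem, which is proved in Section~\ref{se3}. The lower bound on the width is proved in the appendix.

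\section{Main result}\label{se2}

\begin{theorem}\label{th1}
Let $X$ be concentrated on a $d^*$-dimensional Lipschitz-manifold $\M$, let $m$ be bounded and $(p,C)$-smooth, and assume $\E\exp(c_1\Var(Y|X))<\infty$ for some $c_1>0$. Let $L\ge2$ and $\kappa\ge3$, define $G$ by \eqref{par}, and let $c_2,c_3$ be sufficiently large. Suppose that
\begin{equation}\label{width}
(\log n)^{c_2}\cdot G\cdot n^{\frac{d^*}{2(2p+d^*)}}\le r\le n^\kappa
\end{equation}
and
\[
\alpha\ge n^{c_3},\qquad \lambda=(\alpha r)^{-2},\qquad nG^2\le t_n\le n^\kappa .
\]
Then there is a constant $c_4$ such that, for all sufficiently large $n$, the estimate of Section~\ref{se:nn} satisfies
\[
\E\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\le c_4\cdot(\log n)^{c_4}\cdot n^{-\frac{2p}{2p+d^*}} .
\]
\end{theorem}

The expectation is over the data and the initialization. The moment condition holds if the conditional variance is bounded, and by Jensen's inequality also if $\E\exp(c_1Y^2)<\infty$. By Stone (1982), applied to a flat $\M$, the rate is optimal up to the logarithmic factor. The next theorem concerns the optimality of the width.

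\begin{theorem}\label{th2}
Let $\M$ be a $d^*$-dimensional Lipschitz-manifold and let $p,C,\kappa'>0$. There are a distribution $\PROB_X$ on $\M$ and a constant $c_5>0$ with the following property. For all $n\ge3$ and all $L,r\in\N$ with $Lr\le n$ there is a $(p,C)$-smooth function $m$ with $|m|\le1$ such that
\[
\int|T_{\log n}f_\bw-m|^2\,d\PROB_X\ge c_5\cdot(L^2r^2\log n)^{-2p/d^*}
\]
for every $\bw$ whose entries are bounded by $n^{\kappa'}$ in absolute value.
\end{theorem}

\noindent\textbf{Remark 1.} Let $r$ be of order $n^\rho$. If $\rho>d^*/(2(2p+d^*))$, then Theorem~\ref{th1} applies for every sufficiently large fixed depth. If $\rho$ is smaller than this value, then by Theorem~\ref{th2} the optimal rate is missed by a power of $n$, even with polylogarithmic depth. At the smallest width allowed by \eqref{width}, the number of weights is $o(n)$ whenever $L+1>2/p$. For every $\epsilon>0$, $n^{1+\epsilon}$ gradient steps suffice if $L$ is large.

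\medskip
\noindent\textbf{Remark 2.} Theorem~\ref{th1} also holds for every set $\M$ that can be covered by $c\tau^{-d^*}$ balls of radius $\tau$ for all $\tau\le1$, with a real $d^*\in[1,d]$, provided that $(L+1)d^*\ge2d$. The one change in the proof is given after Lemma~\ref{le5}.

\medskip
\noindent\textbf{Remark 3.} The parameter $G$ depends on $p$ and $d^*$, and the power of the logarithm depends on $d$, $p$ and $L$. The large output weights keep the training close to its linearization. Our proof uses that $\sigma$ is analytic and saturates, and we make no claim for the ReLU activation function.

\medskip
\noindent\textbf{Proof of Theorem~\ref{th1}.}
We use Theorem~\ref{th3} and Lemma~\ref{le2} below. We work on the intersection of the event $\cE_L$ of Lemma~\ref{le2} with $\{\frac1n\sum_iY_i^2\le n^2\}$. The complement has probability $O(n^{-2})$, so it contributes $O(1/n)$ to the expected $L_2$ error.

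\emph{First step: the gradient at the start.} Put $\Phi(x)=\alpha^{-1}\nabla_\bw f_{\bw(0)}(x)$. The paired neurons in layer $L$ cancel for all values of the weights in layers $1,\dots,L-1$, so the corresponding components of $\Phi$ vanish. The other components are
\begin{equation}\label{comp}
\pm\sigma'(u_i^{(L)})\sigma(u_j^{(L-1)}),\qquad \pm\sigma'(u_i^{(L)}),\qquad \sigma(u_i^{(L)})/\alpha,\qquad 1/\alpha ,
\end{equation}
with the plus sign for $i\le r/2$. Since $|\sigma'|\le1/4$, we have $\|\Phi\|\le r/3$.

By Lemma~\ref{le2}a), the functions \eqref{comp} are holomorphic and bounded by a constant on the complex ball of radius $\delta_L=h/(\log n)^L$ around each point of $\M$. On the ball of half this radius they therefore differ negligibly from their Taylor polynomials of degree $\lceil(\log n)^2\rceil$. By Lemma~\ref{le1} we can partition $\M$ into at most $c\delta_L^{-d^*}$ pieces, each contained in such a smaller ball. Let $\cS$ be the space of piecewise polynomials of this degree on this partition. It is not random, and $\dim\cS\lesssim h^{-d^*}$. We obtain a vector $\tilde\Phi$ with components in $\cS$ such that $\sup_\M\|\Phi-\tilde\Phi\|$ is negligible. In particular $\|\tilde\Phi\|\le r/2$ on $\M$.

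\emph{Second step: optimization.} Put $F_\vartheta=f_{\bw(0)+\vartheta/\alpha}$ and $\vartheta_t=\alpha(\bw(t)-\bw(0))$. Then \eqref{gd} is gradient descent with step size $r^{-2}$, started at $0$, for the empirical risk $R(\vartheta)$ of $F_\vartheta$. Let $\bar\vartheta_t$ be the corresponding iterates for the empirical risk $\bar R(\vartheta)$ of $\langle\vartheta,\tilde\Phi\rangle$. The function $\bar R$ is a convex quadratic whose Hessian has norm at most $r^2/2$. Hence $\vartheta\mapsto\vartheta-r^{-2}\nabla\bar R(\vartheta)$ is $1$-Lipschitz. As $\|\bar\vartheta_1\|\le n$, it follows that $\|\bar\vartheta_t\|\le nt$.

Set $D=nt_n+1$ and $\epsilon_n=1/(4nt_nD)$. If $\|\bw-\bw(0)\|\le1$, the inner weights are bounded by $B+1$ and the output weights by $2\alpha$. The depth is fixed, so the Hessian of $\bw\mapsto f_\bw(x)$ then has norm at most $\alpha n^c$ for $x\in\M$, where $c$ does not depend on $\alpha$. The Hessian of $\vartheta\mapsto F_\vartheta(x)$ thus has norm at most $n^c/\alpha$ for $\|\vartheta\|\le\alpha$. Moreover $F_0=0$ and $\nabla F_0=\Phi$. For large $c_3$ and all $\|\vartheta\|\le D$ we get, on $\M$,
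\[
\|\nabla F_\vartheta-\tilde\Phi\|\le\epsilon_n,\qquad |F_\vartheta-\langle\vartheta,\tilde\Phi\rangle|\le\epsilon_nD ,
\]
and consequently
\[
\|\nabla R(\vartheta)-\nabla\bar R(\vartheta)\|\le2\epsilon_nDr+2(rD/2+n)\epsilon_n\le5\epsilon_nrD .
\]
Induction gives $\|\vartheta_t-\bar\vartheta_t\|\le5t\epsilon_nD/r\le1$ and $\|\vartheta_t\|\le D$ for $t\le t_n$. So $\bar f=\langle\bar\vartheta_{t_n},\tilde\Phi\rangle\in\cS$ satisfies
\begin{equation}\label{close}
\sup_\M|f_{\bw(t_n)}-\bar f|\le\epsilon_nD+\tfrac52t_n\epsilon_nD\le1/n .
\end{equation}
By convexity and smoothness, $\bar R(\bar\vartheta_t)$ is nonincreasing, and for every $\vartheta^*$
\[
\bar R(\bar\vartheta_{t+1})-\bar R(\vartheta^*)\le\tfrac{r^2}2\bigl(\|\bar\vartheta_t-\vartheta^*\|^2-\|\bar\vartheta_{t+1}-\vartheta^*\|^2\bigr).
\]
Summation yields
\begin{equation}\label{opt}
\bar R(\bar\vartheta_{t_n})\le\bar R(\vartheta^*)+r^2\|\vartheta^*\|^2/(2t_n).
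\end{equation}

\emph{Third step: generalization.} Let $\vartheta^*$ consist of the coefficients of Theorem~\ref{th3} for $f=m$, completed by zeros, and put $f^*=\langle\vartheta^*,\tilde\Phi\rangle\in\cS$. Let $\varepsilon=(Y_i-m(X_i))_{i\le n}$, and let $\Pi$ be the orthogonal projection of $\R^n$ onto $\{(f(X_i))_{i\le n}:f\in\cS\}$. By \eqref{opt},
\[
\|\bar f-m\|_n^2\le\|f^*-m\|_n^2+2\|\Pi\varepsilon\|_n\bigl(\|\bar f-m\|_n+\|f^*-m\|_n\bigr)+\frac{r^2\|\vartheta^*\|^2}{2t_n},
\]
and hence
\begin{equation}\label{emp}
\|\bar f-m\|_n^2\le4\|f^*-m\|_n^2+6\|\Pi\varepsilon\|_n^2+r^2\|\vartheta^*\|^2/t_n .
\end{equation}
The function $f^*$ differs from $\langle\vartheta^*,\Phi\rangle$ by a negligible multiple of $\|\vartheta^*\|$, and the initialization is independent of the data. So by Theorem~\ref{th3} the first term on the right has expectation $\lesssim h^{2p}$, and the third has expectation $\lesssim G^2h^{-d^*}/t_n\le h^{2p}$. For the second term,
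\[
\E\|\Pi\varepsilon\|_n^2\le\frac{\dim\cS}n\,\E\max_{i\le n}\Var(Y_i|X_i)\lesssim h^{2p}.
\]
Finally, the proof of Theorem~11.3 in Gy\"orfi et al.\ (2002), which combines their Theorems~11.2, 9.4 and 9.5, shows that for a linear space $\cS$ and $|m|\le\log n$,
\[
\E\sup_{f\in\cS}\Bigl(\|T_{\log n}f-m\|_{L_2(\PROB_X)}-2\|T_{\log n}f-m\|_n\Bigr)_+^2\le c(\log n)^3\,\frac{\dim\cS}n .
\]
Truncation does not increase $\|\bar f-m\|_n$. The assertion now follows from \eqref{close} and \eqref{emp}. \hfill$\Box$

\section{Approximation of smooth functions on a Lipschitz-manifold by the tangent space of a random network}\label{se3}

\subsection{An approximation result}

In this section \eqref{width} is assumed, and $u_i^{(l)}$ always refers to the starting weights. We abbreviate
\[
\varrho=\frac{G\,h^{-d^*/2}}r\le(\log n)^{-c_2},\qquad \ell=h_{L-1}=G^{1/2}h .
\]

\begin{theorem}\label{th3}
Let $f$ be bounded and $(p,C)$-smooth, and let $c_2$ be sufficiently large. There are coefficients $\theta_{ij}$, which are functions of $\bw(0)$, such that
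\[
\sup_{x\in\M}\E\Bigl|f(x)-\sum_{i=1}^{r/2}\sum_{j=1}^r\theta_{ij}\,\sigma'\bigl(u_i^{(L)}(x)\bigr)\,\sigma\bigl(u_j^{(L-1)}(x)\bigr)\Bigr|^2\lesssim h^{2p}
\quad\text{and}\quad
\E\sum_{i,j}\theta_{ij}^2\lesssim\varrho^2 .
\]
\end{theorem}

\subsection{Idea of the proof of Theorem~\ref{th3}}

Ignore powers of $G$ for a moment. An average over the $r$ neurons of one layer can imitate a narrow bump at a given point, with noise of size $r^{-1/2}$ everywhere else. The functions in Theorem~\ref{th3} include products of two such averages, one from each of the last two layers. Away from its center such a product has size $1/r$. If we add $h^{-d^*}$ products and their noise terms are nearly orthogonal, the total noise is $h^{-d^*/2}/r$. This explains the width \eqref{crit}.

Near that width the noise is only slightly smaller than the function itself, whereas we need an error of $h^p$. But if we use only neurons of layer $L$ with small gain, the noise is smooth, and neurons with somewhat larger gain can remove most of it. We repeat this correction on a sequence of scales. The proof has four key steps:
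\begin{enumerate}
\item Show that layer $l$ is smooth on the scale $h_l$ and separates points on the same scale.
\item Build localized kernels from the neurons of one layer.
\item Use products of two kernels to reduce a smooth residual by a high power of $\log n$.
\item Iterate from the scale $\ell$ down to the scale $h$.
\end{enumerate}
We will control derivatives up to the order $k=\lceil(L+1)p\rceil+1$. The manifold enters only through the following variant of Lemma~1 in Kohler, Langer and Reif (2023).

\begin{lemma}\label{le1}
For $0<\tau\le R$ and $x\in\R^d$, the set $\M\cap\Ball(x,R)$ can be covered by $c(R/\tau)^{d^*}$ balls of radius $\tau$ with centers in $\M$. Moreover,
\[
\vol\bigl(U_\tau\cap\Ball(x,R)\bigr)\le cR^{d^*}\tau^{d-d^*},\qquad\text{and}\qquad \vol(U_\tau)\le c\tau^{d-d^*}\ \text{ if }\tau\le1 .
\]
\end{lemma}

\noindent\textbf{Proof.} The preimage of $\Ball(x,R)$ under each map $\varphi$ has diameter at most $2R/C_1$. It splits into $c(R/\tau)^{d^*}$ sets of diameter less than $\tau/C_2$, which gives the covering. For the first volume bound, cover $\M\cap\Ball(x,2R)$ and double the radii. The second follows by taking $R$ to be a large constant. \hfill$\Box$

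\subsection{Key step 1 of the proof of Theorem~\ref{th3}: The geometry of random layers}

Put $z_0(x)=x$ and $z_l(x)=r^{-1/2}(\sigma(u_j^{(l)}(x)))_{j\le r}$. These vectors are bounded by a constant on $Q$, and a neuron of layer $l$ has the form
\[
u(x)=\gamma\langle\xi,z_{l-1}(x)\rangle+b .
\]
Let $\delta_l=h_l/(\log n)^l$, and let $\cE_0$ be the sure event.

\begin{lemma}\label{le2}
There are events $\cE_1\supset\dots\supset\cE_L$, whose complements have negligible probability, such that $\cE_l$ depends only on the first $l$ layers and the following holds on $\cE_l$. The weights of these layers are bounded by $B$, and for all $x,y\in Q$:
\begin{enumerate}
\item[a)] each $u_i^{(l)}$ is holomorphic on $\{\zeta\in\mathbb C^d:\|\zeta-x\|<\delta_l\}$, and $|u_i^{(l)}(\zeta)-u_i^{(l)}(x)|\le1$ there;
\item[b)] $\frac1r\sum_{i=1}^r(1+|u_i^{(l)}(x)|)^{-2}\le1/G$;
\item[c)] $z_l$ is holomorphic on the ball in a), and $\|z_l(\zeta)-z_l(x)\|\le cG^{-1/2}$ there;
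\item[d)] $\|z_l(x)-z_l(y)\|\gtrsim G^{-1/2}\min\{1,\|x-y\|/h_l\}$ if $\|x-y\|\ge h$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} Since $h_0=G^{-1/2}$, c) and d) hold for $l=0$. We condition on the first $l-1$ layers and assume $\cE_{l-1}$. Outside an event of negligible probability, all coordinates of all vectors $\xi$ are at most $\log n$ in absolute value. Then the weights are bounded by $B$, and the quantities in a), b) and d) are Lipschitz in their arguments with constant $n^c$. All the asserted bounds are at least $n^{-c}$. By a union bound over a net of polynomial size, it therefore suffices to prove a), b) and d) for fixed arguments, with a factor $2$ to spare and with negligible probability of failure. Note that $r/G\ge h^{-1/2}$ is at least a positive power of $n$. For $l=L$ the averages below are averages over $r/2$ independent neurons.

a) By c) for $l-1$ and the Schwarz lemma,
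\[
\|z_{l-1}(\zeta)-z_{l-1}(x)\|\le cG^{-1/2}\delta_l/\delta_{l-1}=c/(G\log n).
\]
Given $\gamma$, the real and imaginary parts of $u(\zeta)-u(x)$ are thus centered normal with standard deviation at most $c/\log n$. So $|u(\zeta)-u(x)|>1/2$ has negligible probability.

b) The summands lie in $[0,1]$, and integration over $b$ shows that their mean is at most $1/B$. By Chernoff's bound their average exceeds $1/(2G)$ with probability at most $e^{-cr/G}$.

c) The function $\sigma$ is holomorphic in the strip $|\mathrm{Im}\,u|<\pi$, and $|\sigma'(u+v)|\le ce^{-|u|}$ for real $u$ and complex $|v|\le1$. Hence c) follows from a) and b).

d) Let $\Delta=\|z_{l-1}(x)-z_{l-1}(y)\|$. With probability at least $1/10$ a neuron satisfies
\[
\gamma\ge G/2,\qquad |\langle\xi,z_{l-1}(x)-z_{l-1}(y)\rangle|\ge\Delta,\qquad|\gamma\langle\xi,z_{l-1}(x)\rangle|\le B/2 .
\]
Given this, $|u(x)|\le1$ has probability $1/B$. When all four conditions hold, $|\sigma(u(x))-\sigma(u(y))|\ge c\min\{1,G\Delta\}$. By Chernoff's bound at least $cr/B$ neurons are of this kind, except with probability $e^{-cr/B}$. Then
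\[
\|z_l(x)-z_l(y)\|\ge cB^{-1/2}\min\{1,G\Delta\}.
\]
By d) for $l-1$ we have $G\Delta\gtrsim\min\{G^{1/2},\|x-y\|/h_l\}$, which completes the induction. \hfill$\Box$

\medskip
By Cauchy's estimates, a) and c) imply that on $\cE_l$, for each fixed $\beta\ne0$ and all $x\in Q$,
\begin{equation}\label{cauchy}
|\partial^\beta u_i^{(l)}(x)|\lesssim h_l^{-|\beta|},\qquad \|\partial^\beta z_l(x)\|\lesssim G^{-1/2}h_l^{-|\beta|} .
\end{equation}
The second bound also holds for $l=0$.

\subsection{Key step 2 of the proof of Theorem~\ref{th3}: Localized kernels}

Write $\hat f(s)=\int f(b)e^{-\mathrm isb}db$. Then $\widehat{\sigma'}(s)=\pi s/\sinh(\pi s)>0$. Fix an even, infinitely differentiable probability density $\phi$ supported in $\{1\le|s|\le2\}$, and define the real Schwartz function $\psi$ by $\hat\psi=2\pi\phi/\widehat{\sigma'}$. Parseval's identity and integration by parts give, for $v\in\R$,
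\begin{align}
\int\psi(b)\sigma'(b+v)\,db&=-\int\psi'(b)\sigma(b+v)\,db=\int\phi(s)e^{\mathrm isv}ds,\label{dual}\\
\int\psi(b)\psi(b+v)\,db&=\frac1{2\pi}\int|\hat\psi(s)|^2e^{\mathrm isv}ds.\label{dual2}
\end{align}
For $v\ge0$ let
\[
\Theta(v)=2\int_{1/2}^1\int\phi(s)\exp(-s^2a^2v/2)\,ds\,da .
\]
Then $\Theta(0)=1$, $\Theta(v)\ge e^{-2v}$, and $|\Theta^{(j)}(v)|\le2^je^{-v/8}$ for $j\ge0$.

Let $l\in\{L-1,L\}$. Condition on the first $l-1$ layers, assume $\cE_{l-1}$, and write $z=z_{l-1}$. Let $u$ be a neuron of layer $l$. To a scale $\tau\in[h_l,h_{l-1}]$ we attach
\begin{equation}\label{JK}
g=\frac{Gh_l}\tau=\frac{G^{1/2}h_{l-1}}\tau,\qquad J=\frac{4GB}g\,\mathbf 1_{\{g/2\le\gamma\le g\}},\qquad K(y,x)=\Theta\bigl(g^2\|z(x)-z(y)\|^2\bigr).
\end{equation}
The weight $J$ selects the neurons that vary on the scale $\tau$. Indeed, put
\[
W_x=\max_{1\le|\beta|\le k}\tau^{|\beta|}g\,|\langle\xi,\partial^\beta z(x)\rangle| .
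\]
By \eqref{cauchy} this is a maximum of finitely many absolute values of centered normal variables with standard deviations $\lesssim1$. If $J\ne0$, the chain rule gives
\begin{equation}\label{chain}
|\partial_x^\beta\sigma(u(x))|+|\partial_x^\beta\sigma'(u(x))|\le c\,\tau^{-|\beta|}(1+W_x)^k\qquad(|\beta|\le k).
\end{equation}

\begin{lemma}\label{le3}
There is a constant $c_6\ge1$ such that, with $S=(\log n)^{c_6}$, the following holds for $h_l\le\tau\le h_{l-1}/S$, $x,y\in Q$ and $|\beta|\le k$.
\begin{enumerate}
\item[a)] $\E\{(1+W_x)^{2k}\mathbf 1_{\{W_x>S\}}\}$ is negligible.
\item[b)] If $\|x-y\|\ge S\tau$, then $K(y,x)$ and all its partial derivatives in $(y,x)$ of order at most $k$ are negligible.
\item[c)] Both $\E\{J\psi(u(y))\,\partial_x^\beta\sigma'(u(x))\}$ and $-\E\{J\psi'(u(y))\,\partial_x^\beta\sigma(u(x))\}$ differ negligibly from $\partial_x^\beta K(y,x)$.
\item[d)] For every $F\in L_2(Q)$,
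\[
\E\Bigl|J\,\tau^{-d}\int_QF(y)\psi(u(y))\,dy\Bigr|^2\lesssim\frac{G\tau}{h_l}\,\tau^{-d}\int_QF(y)^2dy .
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} Part a) follows from normal tail bounds if $c_6$ is large. If $\|x-y\|\ge S\tau$, then Lemma~\ref{le2}d) gives
\[
g\|z(x)-z(y)\|\gtrsim\min\{h_{l-1},\|x-y\|\}/\tau\ge S,
\]
with implied constants that do not depend on $S$. For large $c_6$ the left side is therefore at least $\log n$, so that
\begin{equation}\label{tail}
\exp\bigl(-g^2\|z(x)-z(y)\|^2/8\bigr)\text{ is negligible.}
\end{equation}
The derivatives of $g^2\|z(x)-z(y)\|^2$ are at most $n^c$, and b) follows.

For c), note that $\E\{J\,\cdot\,\}$ amounts to integrating $b$ over $[-B,B]$ with respect to Lebesgue measure, and then averaging over $\xi$ and over $\gamma$ uniform on $[g/2,g]$. Extending the integral to $\R$ causes a negligible error. To see this, observe that the integral of $|\psi(u(y))|+|\psi'(u(y))|$ over $|b|>B$ is always bounded. It is negligible unless $|\langle\xi,z(y)\rangle|>\frac12\log n$, because $\psi$ is a Schwartz function and $B$ is at least a positive power of $n$. The exceptional event has negligible probability, and the remaining factor is bounded by \eqref{chain}.

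After the extension we may take $\partial_x^\beta$ outside the integrals. We apply \eqref{dual} with $v=\gamma\langle\xi,z(x)-z(y)\rangle$ and use
\[
\E\{e^{\mathrm isv}\mid\gamma\}=\exp\bigl(-s^2\gamma^2\|z(x)-z(y)\|^2/2\bigr).
\]
The result is $\partial_x^\beta K(y,x)$.

For d), let $\Gamma(y,y')=\E\{J\psi(u(y))\psi(u(y'))\}$. The same computation with \eqref{dual2} bounds $|\Gamma(y,y')|$ by $c\exp(-g^2\|z(y)-z(y')\|^2/8)$ plus a negligible term. By \eqref{tail}, $\int_Q|\Gamma(y,y')|\,dy'\lesssim\tau^d$. Since $J^2=4B\tau J/h_l$, the left side in d) equals
\[
\frac{4B\tau}{h_l}\,\tau^{-2d}\iint F(y)F(y')\Gamma(y,y')\,dy\,dy' .
\]
Now use $2|F(y)F(y')|\le F(y)^2+F(y')^2$. \hfill$\Box$

\medskip
We first apply this to layer $L-1$ with $\tau=\ell$, so that $g=G$. Let $\gamma_j$ be the gains in that layer, and define
\[
v_j(y)=-\frac{4B}r\,\mathbf 1_{\{\gamma_j\ge G/2\}}\,\psi'\bigl(u_j^{(L-1)}(y)\bigr),\qquad
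V(y,x)=\sum_{j=1}^rv_j(y)\,\sigma\bigl(u_j^{(L-1)}(x)\bigr).
\]

\begin{lemma}\label{le4}
There is an event $\cE\subset\cE_{L-1}$, depending only on the first $L-1$ layers and with complement of negligible probability, on which for all $x,y\in Q$:
\begin{enumerate}
\item[a)] $\sum_jv_j(y)^2\lesssim G/r$, and $|\partial_y^{\beta'}\partial_x^\beta V(y,x)|\lesssim\ell^{-|\beta|-|\beta'|}$ for $|\beta|+|\beta'|\le k+1$;
\item[b)] $V(x,x)\ge1/2$;
\item[c)] $|\partial_x^\beta V(y,x)|\lesssim\ell^{-|\beta|}\sqrt{G/r}$ if $\|x-y\|\ge S\ell$ and $|\beta|\le k$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} Each derivative of $\psi$ is bounded by $c(1+|u|)^{-2}$. So a) holds on $\cE_{L-1}$ by \eqref{cauchy} and Lemma~\ref{le2}b).

Now condition on the first $L-2$ layers, assume $\cE_{L-2}$, and fix $x$, $y$ and $\beta$. Then $\ell^{|\beta|}\partial_x^\beta V(y,x)$ is the average of $r$ independent copies of $-\ell^{|\beta|}J\psi'(u(y))\partial_x^\beta\sigma(u(x))$. Multiply each copy by its indicator of $\{W_x\le S\}$. By Lemma~\ref{le3}a), this changes the average only with negligible probability, and it changes the mean negligibly. By \eqref{chain} the new variables are $\lesssim G$ in absolute value. Their second moments are $\lesssim B^2\,\E\psi'(u(y))^2\le cB$. Bernstein's inequality and Lemma~\ref{le3}c) now give
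\[
\ell^{|\beta|}\,|\partial_x^\beta V(y,x)-\partial_x^\beta K(y,x)|\lesssim\sqrt{G/r},
\]
except with negligible probability. Both functions are Lipschitz with constant $n^c$ on $\cE_{L-1}$, so a union bound over a net makes this uniform in $x$ and $y$. Since $K(x,x)=1$ and $G/r\le h^{1/2}$, we obtain b). Part c) follows from Lemma~\ref{le3}b). \hfill$\Box$

\subsection{Key step 3 of the proof of Theorem~\ref{th3}: Reducing a smooth residual}

From now on we condition on the first $L-1$ layers and assume $\cE$. All expectations are over layer $L$, and we write $u_i=u_i^{(L)}$ and $z=z_{L-1}$. For a random, $k$ times continuously differentiable function $e$ on $\R^d$ let
\[
[e]_\tau=\max_{|\beta|\le k}\ \tau^{|\beta|}\sup_{x\in U_\tau}\bigl(\E|\partial^\beta e(x)|^2\bigr)^{1/2}.
\]
The supremum is outside the expectation, so second moments will suffice.

\begin{lemma}\label{le5}
There is a constant $c_7\ge1$ such that, with $A=(\log n)^{c_7}$ and $c_2$ sufficiently large, the following holds. Let $\tau\ge h$ and $\tau'=A\tau\le\ell$. Let $I\subset\{1,\dots,r/2\}$ with $|I|\ge r/\log n$. Let $e$ be independent of the neurons $u_i$, $i\in I$, with $[e]_{\tau'}<\infty$. Then there are coefficients $\theta_{ij}$, depending only on $e$ and on these neurons, such that
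\[
\tilde e=\sum_{i\in I}\sum_{j=1}^r\theta_{ij}\,\sigma'(u_i)\,\sigma(u_j^{(L-1)})
\]
satisfies
\[
[e-\tilde e]_\tau\le A^{-(k-1)}[e]_{\tau'}\qquad\text{and}\qquad\E\sum_{i,j}\theta_{ij}^2\lesssim\varrho^2[e]_{\tau'}^2 .
\]
\end{lemma}

\noindent\textbf{Proof.} The construction is linear in $e$, so we may assume $[e]_{\tau'}=1$. Let $g$, $J$ and $K$ be given by \eqref{JK} with $l=L$. We take $A\ge 2kS$, so that Lemma~\ref{le3} applies. Until $c_7$ is fixed at the end of the proof, the constants in $\lesssim$ depend neither on $c_7$ nor on $c_2$.

\emph{First step: an integral representation of $e$.} Put
\[
H(x,s)=V(x+\tau s,x)\,K(x+\tau s,x),\qquad Z(x)=\int_{\|s\|\le S}H(x,s)\,ds .
\]
Let $x\in U_{4\tau'}$ and $\|s\|\le S$. Since $g\tau=G^{1/2}\ell$, \eqref{cauchy} gives
\begin{equation}\label{diff}
\bigl\|\partial_x^\beta\bigl(g\,(z(x+\tau s)-z(x))\bigr)\bigr\|\lesssim\|s\|\,\ell^{-|\beta|}\qquad(0\le|\beta|\le k).
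\end{equation}
Together with Lemma~\ref{le4}a) this yields $|\partial_x^\beta H(x,s)|\lesssim\ell^{-|\beta|}$.

Lemma~\ref{le4}a) also gives $|V(x+\tau s,x)-V(x,x)|\lesssim\tau/\ell\le1/A$. So $V(x+\tau s,x)\ge1/4$ if $c_7$ is large. The kernel $K$ is positive, and by \eqref{diff} we have $K(x+\tau s,x)\ge e^{-2}$ for $s$ in a ball of radius $\gtrsim1$. Therefore $Z\gtrsim1$, and $|\partial^\beta(1/Z)|\lesssim\ell^{-|\beta|}$ on $U_{4\tau'}$ for $|\beta|\le k$.

For random functions $\mu$ supported in $U_{2\tau'}$ define
\[
\cT\mu(x)=\int_{\|s\|\le S}\frac\mu Z(x+\tau s)\,H(x,s)\,ds,\qquad \cD\mu=\mu-\cT\mu ,
\]
and write $|\mu|_j=\max_{|\beta|\le j}(\tau')^{|\beta|}\sup_{x\in\R^d}(\E|\partial^\beta\mu(x)|^2)^{1/2}$. By the definition of $Z$,
\[
\cD\mu(x)=\int_{\|s\|\le S}\Bigl(\frac\mu Z(x)-\frac\mu Z(x+\tau s)\Bigr)H(x,s)\,ds .
\]
The Leibniz rule, Minkowski's inequality and $\tau'\le\ell$ give the first of the bounds
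\begin{equation}\label{D}
|\cD\mu|_j\lesssim|\mu|_j\quad(j\le k),\qquad\qquad|\cD\mu|_j\lesssim A^{-1}|\mu|_{j+1}\quad(j<k).
\end{equation}
For the second, write the difference as an integral of the gradient along a segment of length at most $S\tau=S\tau'/A$.

Choose a smooth function $\chi$, supported in $U_{\tau'}$ and equal to $1$ on $U_{\tau'/2}$, with $|\partial^\beta\chi|\le c(\tau')^{-|\beta|}$. Then $|\chi e|_k\le c$. Set
\[
\mu=\sum_{j=0}^{k-1}\cD^j(\chi e),\qquad\nu=\mu/Z .
\]
Each application of $\cD$ enlarges the support by at most $S\tau\le\tau'/(2k)$. So $\nu$ is supported in $U_{2\tau'}$, and $|\nu|_k\lesssim1$. We have $\chi e-\cT\mu=\cD^k(\chi e)$, and \eqref{D} gives $|\cD^k(\chi e)|_j\lesssim A^{-(k-j)}$ for $j\le k$. Measuring a derivative of order $j$ on the scale $\tau$ instead of $\tau'$ gains another factor $A^{-j}$. As $\chi=1$ on $U_\tau$, we conclude that $[e-\cT\mu]_\tau\lesssim A^{-k}$.

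By Lemma~\ref{le3}b), dropping the restriction $\|s\|\le S$ changes $\cT\mu$ negligibly in $[\,\cdot\,]_\tau$. Hence
\begin{equation}\label{rep}
\bar e(x)=\tau^{-d}\int\nu(y)V(y,x)K(y,x)\,dy\qquad\text{satisfies}\qquad[e-\bar e]_\tau\lesssim A^{-k}.
\end{equation}

\emph{Second step: sampling the kernel $K$.} Let $J_i$ be the weight \eqref{JK} of neuron $i$, and put
\[
\theta_{ij}=\frac{J_i}{|I|}\,\tau^{-d}\int\nu(y)\,v_j(y)\,\psi(u_i(y))\,dy .
\]
Then $\tilde e=|I|^{-1}\sum_{i\in I}\eta_i$, where
\[
\eta_i(x)=\sigma'(u_i(x))\cdot J_i\,\tau^{-d}\int\nu(y)V(y,x)\psi(u_i(y))\,dy .
\]
Given $e$, the function $\nu$ is fixed and the $\eta_i$ are independent and identically distributed. Fix $x\in U_\tau$ and $|\beta|\le k$. By Lemma~\ref{le3}c) and the Leibniz rule, $\E\{\partial^\beta\eta_i(x)\mid e\}$ differs from $\partial^\beta\bar e(x)$ by a negligible multiple of $\int|\nu|$.

To bound the variance, we use \eqref{chain} and the Leibniz rule:
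\[
\tau^{|\beta|}|\partial^\beta\eta_i(x)|\le c(1+W_x)^k\sum_{|\beta'|\le k}\Bigl|J_i\,\tau^{-d}\int\nu(y)\,\tau^{|\beta'|}\partial_x^{\beta'}V(y,x)\,\psi(u_i(y))\,dy\Bigr| .
\]
The sum is at most $n^c\int|\nu|$. So by Lemma~\ref{le3}a) the event $\{W_x>S\}$ contributes negligibly to the second moment. On its complement we bound $W_x$ by $S$ and apply Lemma~\ref{le3}d) given $e$. By Lemma~\ref{le4}, $\tau^{|\beta'|}|\partial_x^{\beta'}V(y,x)|$ is $\lesssim1$ for all $y\in Q$, and $\lesssim\sqrt{G/r}$ for $y\notin\Ball(x,S\ell)$. Also $\E\nu(y)^2\lesssim1$. Up to a negligible term we obtain
\begin{align}
\frac{\tau^{2|\beta|}}{|I|}\,\E|\partial^\beta\eta_i(x)|^2
&\lesssim\frac{G\tau}{rh}\,\tau^{-d}\Bigl(\vol\bigl(U_{2\tau'}\cap\Ball(x,S\ell)\bigr)+\frac Gr\vol(U_{2\tau'})\Bigr)\label{var}\\
&\lesssim A^d\,\frac Gr\,\frac\tau h\,\tau^{-d^*}\Bigl(\ell^{d^*}+\frac Gr\Bigr)
\le A^d\Bigl(\frac Gr\Bigl(\frac\ell h\Bigr)^{d^*}+\varrho^2\Bigr)\le2A^d\varrho .\notag
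\end{align}
Here we used Lemma~\ref{le1}, then $\tau\ge h$ and $d^*\ge1$, and finally $\ell/h=G^{1/2}\le h^{-1/2}$. Together with \eqref{rep} this gives
\begin{equation}\label{step}
[e-\tilde e]_\tau\lesssim A^{-k}+(A^d\varrho)^{1/2}.
\end{equation}
In the same way, Lemma~\ref{le3}d) with $F=\nu v_j$ and Lemma~\ref{le4}a) give
\[
\E\sum_{i,j}\theta_{ij}^2\lesssim\frac{G\tau}{rh}\,\tau^{-d}\,\frac Gr\vol(U_{2\tau'})\lesssim A^d\varrho^2 .
\]
Now fix $c_7$ so large that $A$ is also at least twice the factor hidden in \eqref{step}. Then take $c_2\ge(2k+d)c_7$, so that $A^d\varrho\le A^{-2k}$. Both assertions follow. \hfill$\Box$

\medskip
The local part of Lemma~\ref{le1} is needed only for the first volume in \eqref{var}. In the setting of Remark~2 we bound this volume by that of the ball. Its contribution is then $\lesssim G^{1+d/2}/r$, which is at most $\varrho$ if $(L+1)d^*\ge2d$.

\subsection{Key step 4 of the proof of Theorem~\ref{th3}: Iteration over the scales}

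\noindent\textbf{Proof of Theorem~\ref{th3}.} Outside $\cE$ we set $\theta_{ij}=0$, which causes a negligible error. On $\cE$ let
\[
N=\lfloor\log(\ell/h)/\log A\rfloor,\qquad\tau_j=hA^{N-j}\quad(0\le j\le N).
\]
Then $\tau_0\le\ell$ and $\tau_N=h$. Since $N\le\log n/\log\log n$, there are disjoint sets $I_0,\dots,I_{N-1}\subset\{1,\dots,r/2\}$, each with at least $r/\log n$ elements.

Let $\omega$ be an infinitely differentiable function, supported in the unit ball, with integral $1$ and with vanishing moments of orders $1,\dots,q$. Let $f_j$ be the convolution of $f$ with $\tau_j^{-d}\omega(\cdot/\tau_j)$. This convolution reproduces polynomials of degree $q$. Subtracting from $f$ its Taylor polynomial at the point under consideration, we get
\[
\sup_x|f(x)-f_N(x)|\le ch^p,\qquad[f_{j+1}-f_j]_{\tau_{j+1}}\le c\tau_j^p .
\]
Since $f$ is bounded, also $[f_0]_{\tau_0}\le c$.

Put $e_0=f_0$. Given $e_j$, apply Lemma~\ref{le5} with $\tau'=\tau_j$, $\tau=\tau_{j+1}$ and $I=I_j$ to obtain $\tilde e_j$, and set
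\[
e_{j+1}=e_j-\tilde e_j+f_{j+1}-f_j .
\]
The function $e_j$ depends only on the neurons in $I_0\cup\dots\cup I_{j-1}$, so the independence required in the lemma holds. We have
\[
e_N=f_N-\sum_{j<N}\tilde e_j\qquad\text{and}\qquad[e_{j+1}]_{\tau_{j+1}}\le A^{-(k-1)}[e_j]_{\tau_j}+c\tau_j^p .
\]
In particular $[e_j]_{\tau_j}\le c$ for all $j$. So the coefficients of $\sum_j\tilde e_j$ satisfy $\E\sum\theta_{ij}^2\lesssim N\varrho^2\lesssim\varrho^2$. Solving the recursion gives
\[
[e_N]_h\le cA^{-N(k-1)}+c(Ah)^p\sum_{j\ge0}A^{-j(k-1-p)} .
\]
Now $A^{-N}\le Ah/\ell=Ah^{1/(L+1)}$ and $k-1\ge(L+1)p$. Both terms are therefore $\lesssim h^p$, and $\sum_{j<N}\tilde e_j$ is the required approximation of $f$. \hfill$\Box$

\section*{Appendix}

\noindent\textbf{Proof of Theorem~\ref{th2}.} We use the standard comparison of metric entropies. Let $\varphi$ be one of the maps defining $\M$, and let $\PROB_X$ be the image of the uniform distribution under $\varphi$. Divide $[0,1]^{d^*}$ into $N^{d^*}\ge8$ equal cubes, and let $x_i$ be the images of their centers. These points have mutual distances at least $3\tau$, where $\tau=C_1/(3N)$, and $\PROB_X(\Ball(x_i,\tau/2))\ge cN^{-d^*}$.

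Let $\omega_0$ be infinitely differentiable, supported in the unit ball and equal to $1$ on $\Ball(0,1/2)$. For a small constant $c$, all functions
\[
m_a(x)=c\,\tau^p\sum_ia_i\,\omega_0\bigl((x-x_i)/\tau\bigr),\qquad a\in\{0,1\}^{N^{d^*}},
\]
are $(p,C)$-smooth and bounded by $1$. By the Varshamov--Gilbert bound (Lemma~2.9 in Tsybakov (2009)) there are at least $2^{N^{d^*}/8}$ vectors $a$, any two of which differ in at least $N^{d^*}/8$ coordinates. The corresponding functions have mutual distances greater than $4\epsilon$ in $L_2(\PROB_X)$, where $\epsilon=cN^{-p}$.

A network has at most $cLr^2$ weights. On the set of weight vectors with entries bounded by $n^{\kappa'}$, the map $\bw\mapsto T_{\log n}f_\bw(x)$ is Lipschitz in the maximum norm with constant $n^{cL}$, uniformly in $x\in\M$. So these networks have an $\epsilon$-cover in the supremum norm on $\M$ whose cardinality has logarithm at most
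\[
cLr^2(L\log n+\log N).
\]
Take $N=\lceil(c_8L^2r^2\log n)^{1/d^*}\rceil$. Since $Lr\le n$, for large $c_8$ the cover has fewer than $2^{N^{d^*}/8}$ elements. If each selected $m_a$ were within $\epsilon$ of a network, two of them would be within $2\epsilon$ of the same element of the cover, which is impossible. Hence some $m_a$ has distance greater than $\epsilon$ from all these networks. \hfill$\Box$

\end{document}
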